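\documentclass[showkeys]{revtex4}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\gh}{\hat{\gamma}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}

\begin{document}

\title{A Simple Proof of the At{\i}c{\i}--Servedio Bound on Quantum Exact Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At{\i}c{\i} and Servedio proved that an unknown member of any class $C$ of
Boolean functions can be identified, with bounded error, from
$O(\log|C|\log\log|C|/\sqrt{\gh^C})$ quantum membership queries. Here $\gh^C$
measures how evenly one query can split a subclass of $C$. We give a short,
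self-contained proof of this theorem. Its only quantum ingredient is Grover
search with exactly one marked item, which can be made to succeed with
certainty, so there are no errors to reduce or to keep track of. The proof also
gives more than the theorem: $12\ln|C|/\sqrt{\gh^C}$ queries suffice to
identify the function with probability~$1$.
\end{abstract}

\keywords{quantum query algorithms, exact learning, oracle identification,
Grover search}
\maketitle

\section{Introduction}

\subsection{Motivation and Background}

How many queries does it take to identify a Boolean function that is known to
lie in a given class $C$? This is Angluin's problem of exact learning from
membership queries \cite{ANGLUIN}. Its quantum version \cite{SG} is also called
oracle identification \cite{AIK04}. Classically, $O(\log|C|/\gh^C)$ queries
suffice \cite{BCGKT}, where $\gh^C$ is the fraction of the remaining candidates
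that a well-chosen query is always sure to eliminate. Hunziker {\em et
al.}~\cite{HMPPR} conjectured that a quantum learner needs only
$O(\log|C|/\sqrt{\gh^C})$. Two kinds of argument have been applied to this
conjecture.

\begin{description}
\item[Search with error reduction:]
The main theorem of At{\i}c{\i} and Servedio \cite{AS} is the conjectured bound
with an extra factor of $\log\log|C|$. Their learner halves the set of
candidates by searching a set of inputs that contains an unknown number of
marked items \cite{BBHT}. Such a search can fail, and it is repeated until
failure is unlikely.

\item[Adversary bounds and span programs:]
Kothari \cite{KOTHARI} proved the conjecture, in a sharper form, by composing
solutions of the semidefinite program that characterizes quantum query
complexity \cite{LMRSS}. Taghavi \cite{TAGHAVI} simplified the analysis of
Kothari's learner using span programs, building on general speedups for
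decision trees \cite{LL,BT}.
\end{description}

Both kinds of argument address the same difficulty: many searches are run in
succession, and each of them may give the wrong answer.

\subsection{Our Results}

We show that this difficulty can be avoided by choosing the inputs to be
searched more carefully. For any set of candidates there is a nonempty set $I$
of inputs such that at least a $\frac14\sqrt{\gh^C|I|}$ fraction of the
candidates disagree with the majority vote at {\em exactly one} input of $I$.
A unique disagreement can be found with certainty in $O(\sqrt{|I|})$ queries.
So either we find a disagreement and eliminate half of the candidates, or we
eliminate all the candidates that have a unique disagreement. In both cases the
fraction eliminated is $\Omega(\sqrt{\gh^C})$ per query.

This gives a learner that makes at most $12\ln|C|/\sqrt{\gh^C}$ queries and
never errs (Theorem~\ref{thm:main}). The theorem of \cite{AS} and the
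conjecture of \cite{HMPPR} follow. The proof assumes no earlier result. To our
knowledge, the bound was previously known only with bounded error.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:exact} states the
earlier bounds, gives the proof, and compares it with the earlier proofs.
Section~\ref{sec:future} lists two open questions.

\section{\label{sec:prelim}Preliminaries}

A {\em concept class} $C$ is a set of functions $\{0,1\}^n\to\{0,1\}$, called
{\em concepts}. We assume throughout that $|C|\ge2$. The learner knows $C$ and
has access to an unknown {\em target} $c\in C$ through the unitary
\[
QMQ_c:\ket{x,b}\mapsto\ket{x,b\oplus c(x)}.
\]
Each use of $QMQ_c$ is one query, and operations that do not depend on $c$ are
free. The learner must output $c$ with probability at least $2/3$, for every
$c\in C$. The least worst-case number of queries with which this can be done is
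denoted $Q(C)$.

Our learner measures between queries. Its query bound holds for every sequence
of outcomes that can occur, so deferring the measurements and padding with idle
queries puts it in the unitary form used in \cite{AS}, with the same bound.

\section{\label{sec:exact}Exact Learning by Single-Target Search}

\subsection{Known Bounds}

\begin{definition}\label{def:gamma}
For a set $S$ of at least two concepts, let
\[
\gh^S=\min_{Z\subseteq S,\ |Z|\ge2}\ \ \max_{x\in\{0,1\}^n}\ \
\min_{b\in\{0,1\}}\ \frac{|\{f\in Z: f(x)=b\}|}{|Z|}.
\]
\end{definition}

Clearly $\gh^S\ge\gh^C$ when $S\subseteq C$. Also $\gh^S\ge1/|S|$, because
distinct concepts differ at some input.

The next three theorems are quoted for comparison, and none is used to prove
Theorem~\ref{thm:main}. The second is the one we reprove.

\begin{theorem}[Servedio and Gortler \cite{SG}]\label{thm:SG}
Every concept class $C$ over $\{0,1\}^n$ satisfies
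$Q(C)=\Omega(1/\sqrt{\gh^C})$ and $Q(C)=\Omega((\log|C|)/n)$.
\end{theorem}

\begin{theorem}[At{\i}c{\i} and Servedio \cite{AS}]\label{thm:AS}
Every concept class $C$ satisfies
$Q(C)=O\big(\log|C|\log\log|C|/\sqrt{\gh^C}\big)$.
\end{theorem}

\begin{theorem}[Kothari \cite{KOTHARI}]\label{thm:K}
Every concept class $C$ satisfies
$Q(C)=O\big(\log|C|/\sqrt{\gh^C\log(1/\gh^C)}\big)$.
\end{theorem}

\subsection{An Errorless Quantum Learning Algorithm}

\begin{definition}
Fix a function $m:\{0,1\}^n\to\{0,1\}$. A set $I$ of inputs \emph{isolates} a
concept $f$ if $f(x)\ne m(x)$ for exactly one $x\in I$.
\end{definition}

The first lemma chooses the inputs to be searched.

\begin{lemma}\label{lem:isolate}
For any set $S$ of at least two concepts and any $m$, there is a nonempty set
$I$ of inputs that isolates at least $p|S|$ members of $S$, where
$p=\frac14\sqrt{\gh^S|I|}$. Moreover $p\le\frac12$.
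\end{lemma}

\begin{proof}
Write $\gamma=\gh^S$. For a set $J$ of inputs, let $h(J)$ be the fraction of
concepts in $S$ that differ from $m$ somewhere in $J$.

{\em Grow.} Let $J$ be maximal under inclusion subject to
$h(J)\ge\gamma|J|/2$, a condition that the empty set meets. Then
$h(J)\ge\frac12$. Otherwise the set $Z$ of concepts in $S$ that agree with $m$
on $J$ has $|Z|>|S|/2\ge1$. By Definition~\ref{def:gamma}, at least
$\gamma|Z|>\gamma|S|/2$ members of $Z$ then differ from $m$ at some common
input, and this input could be added to $J$. Hence $J$ is nonempty, and
multiplying the two lower bounds on $h(J)$ gives
$h(J)\ge\frac12\sqrt{\gamma|J|}$.

{\em Prune.} Let $I$ be a minimal nonempty subset of $J$ with
$h(I)\ge\frac12\sqrt{\gamma|I|}$, and let $k=|I|$. Note that
$p\le h(I)/2\le\frac12$. For every $x\in I$ we have
$h(I\setminus\{x\})\le\frac12\sqrt{\gamma(k-1)}$, by minimality if $k\ge2$ and
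trivially if $k=1$. Therefore
\[
h(I)-h(I\setminus\{x\})\ \ge\
\frac{\sqrt\gamma}{2}\big(\sqrt k-\sqrt{k-1}\big)\ \ge\
\frac{\sqrt\gamma}{4\sqrt k}\ =\ \frac pk .
\]
The left side is the fraction of concepts in $S$ that differ from $m$ at $x$
and nowhere else in $I$. Summing over $x\in I$ proves the lemma.
\end{proof}

The second lemma is the standard errorless form of Grover search
\cite{GROVER,BHMT}. We include its proof so that nothing is left to a citation.

\begin{lemma}\label{lem:search}
Given $m$ and a set $I$ of $k\ge1$ inputs, there is a procedure that makes
$\lceil\sqrt k\,\rceil$ queries and outputs an input $a\in\{0,1\}^n$. If $I$
isolates the target $c$, then $c(a)\ne m(a)$ with probability $1$.
\end{lemma}

\begin{proof}
Let $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. Since $m$ is known, the operator
$V=QMQ_m\,QMQ_c$ costs one query. It multiplies $\ket{x,-}$ by
$(-1)^{c(x)\oplus m(x)}$ and fixes $\ket{0^n,+}$. Put $t=\lceil\sqrt k\,\rceil$
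and $\theta=\pi/(4t+2)$. As $\sin\theta<1/t\le1/\sqrt k$, we can prepare the
unit vector
\[
\ket\psi=\sin\theta\sum_{x\in I}\ket{x,-}+\sqrt{1-k\sin^2\theta}\ \ket{0^n,+}.
\]
Let $R$ be the reflection $2\ket\psi\langle\psi|-\mathrm{Id}$. Apply $(RV)^t$
to $\ket\psi$ and measure the first register to obtain $a$.

Suppose that $y$ is the only input of $I$ with $c(y)\ne m(y)$. Then
$\ket\psi=\sin\theta\,\ket{y,-}+\cos\theta\,\ket u$, where $\ket u$ is a unit
vector orthogonal to $\ket{y,-}$ and fixed by $V$. On vectors of the form
$\sin\phi\,\ket{y,-}+\cos\phi\,\ket u$, the operator $V$ acts by
$\phi\mapsto-\phi$ and $R$ acts by $\phi\mapsto2\theta-\phi$. So $RV$ adds
$2\theta$ to the angle, the final angle is $(2t+1)\theta=\pi/2$, and $a=y$.
\end{proof}

Algorithm~\ref{alg:learn} combines the two lemmas. We never need to know how
the search behaves on a target that is not isolated.

\begin{algorithm}[ht]
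\caption{Learning a target $c\in C$ without error.}
\label{alg:learn}
\begin{algorithmic}
\STATE $S\leftarrow C$.
\WHILE{$|S|\ge2$}
  \STATE $m\leftarrow$ the pointwise majority of $S$, with ties broken
  arbitrarily.
  \STATE $I\leftarrow$ a set given by Lemma~\ref{lem:isolate} for $S$ and $m$.
  \STATE Run the search of Lemma~\ref{lem:search} to obtain $a$, and query
  $c(a)$.
  \IF{$c(a)\ne m(a)$}
    \STATE Delete from $S$ every concept that agrees with $m$ at $a$.
  \ELSE
    \STATE Delete from $S$ every concept that $I$ isolates.
  \ENDIF
\ENDWHILE
\STATE Output the remaining member of $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every concept class $C$ and every target $c\in C$,
Algorithm~\ref{alg:learn} outputs $c$ with probability $1$ and makes at most
$12\ln|C|/\sqrt{\gh^C}$ queries. In particular, Theorem~\ref{thm:AS} holds.
\end{theorem}

\begin{proof}
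Consider a round that replaces $S$ by $S'$, and let $p$ be as in
Lemma~\ref{lem:isolate}. If $c(a)\ne m(a)$, then $c$ is kept, and at least
$|S|/2\ge p|S|$ concepts are deleted because $m$ is the majority. If
$c(a)=m(a)$, then $I$ does not isolate $c$, by Lemma~\ref{lem:search}. So $c$
is again kept, and at least $p|S|$ concepts are deleted by
Lemma~\ref{lem:isolate}. Since $p>0$, the algorithm halts with $S=\{c\}$.

The round makes $q=\lceil\sqrt{|I|}\,\rceil+1\le3\sqrt{|I|}$ queries, so
\begin{equation}\label{eq:round}
\frac{|S'|}{|S|}\ \le\ 1-p\ \le\ 1-\frac{q\sqrt{\gh^S}}{12}.
\end{equation}
The right side is at most $\exp(-q\sqrt{\gh^C}/12)$. Multiplying over the
rounds, we find that the total number $T$ of queries satisfies
$1/|C|\le\exp(-T\sqrt{\gh^C}/12)$, which is the stated bound.
\end{proof}

Hunziker {\em et al.}~\cite{HMPPR} made a second conjecture, that
$Q(C)=O(\sqrt{|C|})$, and Ambainis {\em et al.}~\cite{AIK04} proved it. The
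same algorithm attains this bound too, still without error.

\begin{corollary}\label{cor:more}
The number of queries made by Algorithm~\ref{alg:learn} is at most
$24\sqrt{|C|}$. It is also $O(nQ(C)^2)$.
\end{corollary}

\begin{proof}
By (\ref{eq:round}) and $\gh^S\ge1/|S|$, each round satisfies
\[
\sqrt{|S|}-\sqrt{|S'|}\ \ge\ \frac{|S|-|S'|}{2\sqrt{|S|}}\ \ge\ \frac q{24}.
\]
Summing over the rounds gives the first bound. For the second, multiply the two
lower bounds of Theorem~\ref{thm:SG} and apply Theorem~\ref{thm:main}.
\end{proof}

The corresponding bound in \cite{AS} is $O(nQ(C)^2\log\log|C|)$, with bounded
error. For deterministic classical learners it is $O(nQ(C)^3)$ \cite{SG}, which
Arunachalam, Gilani and Mande \cite{AGM} recently showed to be tight.

\subsection{Discussion}

The closest earlier proof is that of \cite{AS}. Our growing step is essentially
their greedy construction of a set of inputs, a version of which was found
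independently in \cite{AIK07}. Their learner searches the grown set directly.
To do so it needs the analysis of search with an unknown number of marked items
\cite{BBHT}, an inner loop that repeats the search, and a bound on the error
accumulated over all rounds. The pruning step replaces all three, and the
factor $\log\log|C|$ disappears with the inner loop. Of the theory of quantum
search we keep only the plane rotation from which the analysis in \cite{BBHT}
starts.

The shortest earlier route that we know to the bound $O(\log|C|/\sqrt{\gh^C})$
goes through a theorem of Lin and Lin \cite{LL}. It says that a decision tree
of depth $D$, whose answers can be guessed with at most $G$ mistakes, can be
evaluated with bounded error using $O(\sqrt{DG})$ quantum queries. The greedy
classical learner with majority guesses has $D=O(\log|C|/\gh^C)$ and
$G\le\log_2|C|$. This deduction is brief, but the work lies in the theorem
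invoked. Its proofs in \cite{LL,BT}, like the arguments of
\cite{KOTHARI,TAGHAVI}, construct an adversary solution or a span program and
then convert it into an algorithm. Even with the streamlined conversion of
Belovs and Yolcu \cite{BY}, one must build the solution, derive a unitary from
it, and bound an approximation error. Our proof has none of these steps. It
does not recover the further saving of $\sqrt{\log(1/\gh^C)}$ in
Theorem~\ref{thm:K}. That theorem allows error, so it is incomparable with
Theorem~\ref{thm:main}.

Several of the ideas used here are borrowed. Looking for a disagreement with
the majority is the halving method \cite{LITTLESTONE,HEGEDUS}, which was
combined with Grover search in \cite{AIK04}. Buhrman {\em et al.}~\cite{BCWZ}
used the failure of an errorless search to rule out a particular number of
marked items. Reducing search to the case of a unique solution goes back to
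Valiant and Vazirani \cite{VV}. Finally, Lemma~\ref{lem:isolate} is a statement
about unique coverage \cite{DFHS}, where discarding a set that covers few
elements on its own is a known device (see \cite{CGUW}).

What we add is the observation that isolation costs a quantum learner only a
constant factor. In general, passing from elements covered at least once to
elements covered exactly once loses a logarithmic factor. But a smaller set of
inputs is also cheaper to search, and pruning against the threshold
$\frac12\sqrt{\gamma|I|}$ gives up coverage only when the search becomes
cheaper in at least the same proportion.

\section{\label{sec:future}Future Work}

We leave two questions about learners that never err. Can such a learner attain
the bound of Theorem~\ref{thm:K} in the worst case, or does the saving of
$\sqrt{\log(1/\gh^C)}$ require error? And can the bound $O(nQ(C)^2)$ of
Corollary~\ref{cor:more}, which limits the cost of insisting on certainty, be
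improved?

\end{document}
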